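# Shortcut Unlearning with a Hidden Forget Set: Annotating Online Costs a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortcut unlearning removes the pixels that coarse segmentation masks wrongly mark as lesion. Unlike a deletion request, this forget set is hidden, and an expert must be paid to reveal it. Which pixels matter depends on the gradients of the network, and these depend on the expert's earlier answers. We determine the cost of this circularity. For any network trained with a pixelwise loss and Gaussian gradient noise, we give an operator that queries single pixels during training and reproduces *exactly* the law of the trajectory obtained with every fine mask. To leading order, it makes at most twice as many queries as the best sampling design for the realised gradients, chosen in hindsight. The constant two is optimal among online operators, even under (ε, δ)-certification with small δ. Moreover, for every learner and every forget set, the operator is within a polylogarithmic factor of every exact operator, online or not, and within a constant factor when the leading term dominates. No convexity or smoothness is assumed.

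## 1 Introduction

A bounding box around a pneumothorax often contains a chest tube, and a segmenter trained on such boxes can learn the tube in place of the disease. Anonymous (2027) treat the correction as machine unlearning. The data are *pixel constraints*, and the forget set consists of the pixels inside the coarse mask but outside the fine one. An operator that is indistinguishable from training on fine masks then inherits the spurious information of that reference.

This formulation has an unusual feature: finding the forget set is the expensive annotation that unlearning was meant to avoid. The experiments of that work use fine masks for 10–50% of the images, and its theory does not say how much annotation is needed to match a reference that has them all.

For a decoder that is linear in the labels, the influence of each pixel is known beforehand, and annotation can be planned as in survey sampling. A network that learns features offers no such plan. A pixel that matters early may become irrelevant, and later gradients depend on which pixels were sampled. We therefore ask: **how much annotation is lost by having to choose the pixels before the training trajectory is known?**

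**Our Contributions.**

- **Exact unlearning from few pixels.** We give an online operator that reproduces the entire fine-mask trajectory in law. Its leading cost is at most twice the value $V$ of the best design in hindsight (Theorem 3.3).
- **A sharp constant.** No online operator improves on the factor two (Theorem 4.2).
- **Optimality on every instance.** Up to a constant and a second-order term, $V$ is a lower bound for every exact operator, separately for each learner and each forget set (Theorem 4.3).

## 2 Theoretical Formulation

### 2.1 Preliminaries

**The Hidden Forget Set.** Number the foreground constraints of the coarse masks $p=1,\dots,n$, with $n\ge2$. Let $y_p=+1$ if $p$ is retained and $y_p=-1$ if it is in the forget set. The images, the coarse masks and the deployed model are known, while $y\in\{\pm1\}^n$ is hidden. A *click* asks the expert for one coordinate $y_p$.

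**Gaussian Learners.** A *Gaussian learner* runs for $T$ rounds and sees $y$ only through

$$z_t=G_t(z_{<t})\,y+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d)\ \text{independent}, \tag{1}$$

where each $G_t$ is a measurable map into $\mathbb R^{d\times n}$. Its model is a function of $z=(z_1,\dots,z_T)$. Any other randomness of the learner is fixed by conditioning. We call the law (1) the *reference*.

The main example is noisy gradient descent,

$$w_t=w_{t-1}-h\Big(r(w_{t-1})+\frac1n\sum_p\nabla\mathcal L_p(w_{t-1},y_p)+\sigma\xi_t\Big), \tag{2}$$

where $r$ collects the terms that do not depend on $y$. Every function of a binary label is affine in it. Hence (2) has the form (1), and $G_t$ has columns $u_{p,t}/(n\sigma)$ with

$$u_{p,t}=\tfrac12\big(\nabla\mathcal L_p(w_{t-1},+1)-\nabla\mathcal L_p(w_{t-1},-1)\big).$$

The architecture is arbitrary, and momentum, minibatches and per-pixel clipping are allowed. From a fresh initialisation, (2) is noisy retraining. From the deployed model, it is noisy fine-tuning in the style of Koloskova et al. (2025).

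### 2.2 Certified Unlearning from Clicks

**Definition 2.1 (Click operator).** A click operator is a randomised procedure that clicks pixels adaptively and outputs a trajectory. It is *(ε, δ)-certified* if, for every $y$, its output law $\hat P_y$ and the reference $P_y$ satisfy

$$\hat P_y(E)\le e^\varepsilon P_y(E)+\delta,\qquad P_y(E)\le e^\varepsilon\hat P_y(E)+\delta$$

for all measurable $E$. It is *exact* if $\varepsilon=\delta=0$. It is *online* if it interacts with the learner only by receiving $G_t$ and then releasing $z_t$, one round at a time. We write $N$ for the number of distinct pixels clicked.

An exact operator yields a segmenter with the same law as the reference segmenter. In particular, the two have equal global spurious mutual information in the sense of Anonymous (2027, Definition 3.1).

### 2.3 The Cost in Hindsight

Let $G_{\le t}$ stack $G_1,\dots,G_t$ vertically. Write $g_p^t$ for its $p$-th column and $\gamma_p^t=\|g_p^t\|$. We drop the index $t$ when $t=T$.

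**Definition 2.2 (Hindsight cost).** A *design* $q\in(0,1]^n$ is *feasible* for a matrix $G$ with columns $g_p$ if

$$\sum_p\Big(\frac1{q_p}-1\Big)g_pg_p^\top\preceq I. \tag{3}$$

We set

$$V=\inf\Big\{\sum_pq_p:\ q\text{ is feasible for }G\Big\},\qquad \Gamma=\sum_p\min\{1,\gamma_p\}.$$

The left side of (3) is the covariance of the Horvitz–Thompson (1952) estimator of $Gy$ when pixels are clicked independently with probabilities $q_p$. Thus $V$ is the cost of the cheapest design whose sampling error fits inside the training noise.

Both $V$ and $\Gamma$ depend on the trajectory, and $\mathbb EV$ and $\mathbb E\Gamma$ denote their means under the reference for the true $y$. Scaling $G$ changes $V$ quadratically and $\Gamma$ linearly, approximately, as long as click probabilities stay small. In this sense $V$ is the leading term.

## 3 From Sampling Designs to Exact Unlearning

There are three obstacles. Clicks cannot be taken back, sampling error is not Gaussian, and the gradients adapt to the sample. We treat the first deterministically and the other two with stopped Brownian motions.

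### 3.1 Choosing the Design Online

An *online design* is a coordinatewise nondecreasing sequence $q^1,\dots,q^T\in[1/n,1]^n$ in which $q^t$ is determined by $G_{\le t}$ and feasible for it.

Let $F_t$ be the set of designs in $[1/n,1]^n$ that are feasible for $G_{\le t}$. Starting from $q^0=(1/n,\dots,1/n)$, let $q^t$ be the lexicographically largest point of the compact convex set

$$\Big\{q:\ q^{t-1}\le q\le\mathbf 1,\quad \sum_p\frac{q_p^2}{u_p}\le2\sum_pq_p\ \text{ for all }u\in F_t\Big\}. \tag{4}$$

**Proposition 3.1 (Two-competitive design).** *Rule (4) defines an online design, and $\sum_pq_p^T\le2(V+1)$ for every sequence of matrices.*

The proof is in Appendix A.2.

### 3.2 The Rewinding Operator

Fix an online design and $\eta\in(0,1/10]$. Set

$$\Lambda=\log(5Tn^3),\qquad K=2\eta^{-3/2}\sqrt\Lambda,\qquad \frac1{b_p^t}=\min\Big\{1,\ \frac{q_p^t}{(1-2\eta)^2}+K\gamma_p^t\Big\}. \tag{5}$$

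Give each pixel an independent Brownian motion $B_p$ started at $1$. Let $\tau_p^t$ be its exit time from $(0,b_p^t)$. The weight of pixel $p$ in round $t$ is $\beta_p^t=B_p(\tau_p^t)\in\{0,b_p^t\}$.

The barriers $b_p^t$ decrease during training. Lowering a barrier *rewinds* the path to an earlier exit, which may revive a pixel whose weight was zero. A nonzero weight never becomes zero.

For a vector of clocks $\tau\in[0,\infty)^n$, define

$$\mu_t(\tau)=\sum_pB_p(\tau_p)\,y_p\,g_p^t,\qquad X_t(\tau)=I-\sum_p\tau_p\,g_p^t(g_p^t)^\top .$$

Let $f_t$ be the reference density of $z_{\le t}$. Let $\tilde f_t$ be the sub-probability density with which Algorithm 1 releases $z_{\le t}$ without using its fallback. Both are determined by $y$, $z_{\le t}$ and $G_{\le t}$, and we prove that $\tilde f_t\le f_t$.

> **Algorithm 1** Rewinding operator, round $t$
>
> 1. Receive $G_t$ and compute $q^t$, $b^t$, $\tau^t$ and $\beta^t$.
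> 2. If the fallback has never been used and $X_t(\tau^t)\succ\eta I$, click every new pixel with $\beta_p^t\ne0$. Draw $z_t$ from $\mathcal N(\mu_t(\tau^t),X_t(\tau^t))$, conditioned on its first $t-1$ blocks being $z_{<t}$.
> 3. Otherwise (*fallback*), click all pixels and draw $z_t$ with density proportional to $(f_t-\tilde f_t)(z_{<t},\cdot)$.

Step 2 needs only the clicked labels, because the other pixels have weight zero and $X_t$ contains no labels.

**Proposition 3.2 (Every online design can be made exact).** *For every Gaussian learner, Algorithm 1 is exact, and for every $y$,*

$$\mathbb EN\le\frac{\mathbb E\sum_pq_p^T}{1-5\eta}+3\eta^{-3/2}\sqrt\Lambda\;\mathbb E\Gamma+1 .$$

The proof (Appendix A.3) uses the fact that the Gaussian density of the released history is a martingale in the Brownian clocks. Rewinding therefore amounts to taking a conditional expectation, and it is consistent with everything already released. The feedback from the sample to the gradients appears only as a small drift of the paths.

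### 3.3 Main Result: Twice the Hindsight Cost

Combining the two propositions gives our main guarantee.

**Theorem 3.3.** *For each $\eta\in(0,1/10]$ there is an exact online operator such that, for every Gaussian learner and every $y$,*

$$\mathbb EN\le\frac2{1-5\eta}\,\mathbb EV+3\eta^{-3/2}\sqrt{\log(5Tn^3)}\;\mathbb E\Gamma+5 .$$

*In particular, $\mathbb EN\le(2+o(1))\,\mathbb EV$ is achievable whenever $1+\sqrt\Lambda\,\mathbb E\Gamma=o(\mathbb EV)$.*

*Remark 3.4 (Noisy gradient descent).* In (2), let $\Sigma_t=\frac1n\sum_pu_{p,t}u_{p,t}^\top$. The uniform design $q_p=\min\{1,\|G\|_{\rm op}^2\}$ and the Cauchy–Schwarz inequality give

$$V\le\frac1{\sigma^2}\sum_t\|\Sigma_t\|_{\rm op},\qquad \Gamma\le\frac1\sigma\Big(\sum_t\operatorname{tr}\Sigma_t\Big)^{1/2}.$$

The number of pixels then enters the bound only through a logarithm.

*Remark 3.5 (Reusing labels).* Suppose $G$ has $T$ orthogonal rows with entries $\pm\sqrt m/n$, where $m\le n$. Each round alone has hindsight cost at least $m/2$, so the per-round costs add up to order $mT$. The whole trajectory has $V\le m$ and $\Gamma\le\sqrt{mT}$.

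## 4 Optimality

### 4.1 The Factor Two Is Necessary

The click probabilities of any certified operator nearly form a feasible design (proof in Appendix A.4).

**Lemma 4.1.** *Let $G$ be a fixed matrix with nonzero columns, and let $\ell=\log(1/\delta)>4$. Put*

$$\theta=\sqrt{2(\varepsilon+\log\ell)}+\sqrt{2(\varepsilon+\ell)},\qquad A=\frac{\theta^2}{2\ell-8}.$$

*If an (ε, δ)-certified operator clicks $p$ with probability $\bar q_p$ when $y$ is uniform, then $q_p=\min\{1,A\bar q_p+\theta\sqrt\ell\,\gamma_p\}$ is feasible for $G$.*

For fixed ε, we have $A\to1$ as $\delta\to0$. When $G$ is known in advance, Proposition 3.2 can be applied to a constant design, so the leading cost is $V$. Online, it can be twice as large (proof in Appendix A.5).

**Theorem 4.2.** *Fix $\varepsilon\ge0$ and $\kappa>0$. There are $\delta>0$ and a finite family of Gaussian learners, sharing the same $n,T,V,\Gamma$ and satisfying $1+\sqrt\Lambda\,\Gamma\le\kappa V$, with the following property. Every online operator that is (ε, δ)-certified for the family has*

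$$\mathbb EN\ge(2-\kappa)V$$

*for some learner in the family and some $y$. This includes every exact online operator.*

### 4.2 A Lower Bound on Every Instance

When $G$ depends on the trajectory, it is not evident that the hindsight cost is a lower bound at all. The next result shows that it is, even for operators that know the whole learner and are tuned to a correct guess of $y$ (proof in Appendix A.6).

**Theorem 4.3.** *For every Gaussian learner, every exact operator and every $y$,*

$$\mathbb EN\ge\tfrac15\,\mathbb EV-5\,\mathbb E\Gamma\qquad\text{and}\qquad \mathbb EN\ge\frac{\mathbb E\Gamma-1}{5\log n}.$$

Substituting both bounds into Theorem 3.3 gives the following.

**Corollary 4.4 (Instance optimality).** *Let $N^*$ be the click count of any exact operator for a given learner. For every $y$, the operator of Theorem 3.3 with $\eta=1/10$ satisfies*

$$\mathbb EN\le\mathcal O\big(\log n\,\sqrt{\log(nT)}\big)\,(1+\mathbb EN^*).$$

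## 5 Related Work

**Unlearning with partial information.** The pixel-level forget set and the fine-mask reference are due to Anonymous (2027). Corrective unlearning (Goel et al., 2024) studies empirically the case where only part of the corrupted data is identified. Cheng et al. (2027) prove risk floors for a prescribed set of observations about the retained data. **We let the operator choose its observations during training and determine how many it needs.**

**Simulating full-batch noisy gradients.** Reducing the injected noise to compensate for sampling error is known as covariance correction (Ma et al., 2015). Das et al. (2023) prove trajectory-level bounds for it, and Paulin & Whalley (2026) bound stochastic-gradient bias through Gaussian convolution inequalities. These errors decay polynomially in the batch size.

The closest high-accuracy result we know is that of Chen et al. (2026), who use a Bernoulli factory to sample from stochastic gradients with total variation error δ. Applied to each round of (2), with vectors $u_{p,t}$ of equal norm, their bound contains $\sum_t\operatorname{tr}\Sigma_t/\sigma^2$ times polylogarithmic factors in $1/\delta$. Their oracle is more general than ours. **For binary labels we obtain zero error, replace the trace by at most the top eigenvalue, reuse labels across rounds and find the optimal leading constant.**

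**Online designs.** Cohen et al. (2016) sample rows online for spectral approximation, where a logarithmic overhead is necessary. Elad et al. (2016) give an $\mathcal O(\log n)$-competitive algorithm for general online covering semidefinite programs. **For the covering problem (3), the optimal ratio is two.**

**Techniques.** A Brownian motion stopped at two barriers is Skorokhod's classical embedding (see Obłój, 2004), and Eldan et al. (2020) use martingale embeddings for Gaussian approximation. The martingale property of our drift is the one familiar from Föllmer's process. That noise limits adaptation to a reused sample is the principle of Dwork et al. (2015). Our lower bounds draw on revealment arguments (Schramm & Steif, 2010), nonnegative juntas (Göös et al., 2016), Gaussian rounding (Nesterov, 1998) and the extremal martingales for Doob's maximal inequality.

## 6 Limitations

We count annotations, report no experiments and make no claim about running time. The operator uses the gradients of all pixels, and its rare fallback involves a density with no closed form.

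The reference must access the hidden labels through (1). This excludes the Dice loss and a noiseless recovery phase on unseen labels. As the noise vanishes, every influential pixel must be clicked.

The lower bounds require certification for every $y\in\{\pm1\}^n$, so a promise about lesion shape could reduce the cost. The factor two is proved necessary only for online operators. We do not know whether the factor $\sqrt\Lambda$ can be removed.

## 7 Conclusion

The forget set of shortcut unlearning need not be fully annotated to be removed exactly. A single online operator reproduces noisy fine-mask training for any architecture and is nearly optimal on every instance. To leading order, choosing the pixels before the gradients are known at most doubles the annotation, and there are learners for which it does double it.

## A Proofs

### A.1 Preliminaries

Besides Itô's formula and Girsanov's theorem, we use two standard facts.

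- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$.
- **Lieb's inequality** (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$, we have $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\log\mathbb Ee^Z}$.

### A.2 Proof for Proposition 3.1

Passing to a principal submatrix in (3) shows that $F_t\subseteq F_{t-1}$. Hence the set (4) contains $q^{t-1}$. For $t=1$ this holds because $q^0\le u$ for all $u\in F_1$.

Suppose $q=q^t$ is infeasible, and let $U=\{p:q_p<1\}$. Then there are a unit vector $a$ and $\kappa>0$ such that $c_p=\langle a,g_p^t\rangle$ satisfies $\sum_U(1/q_p-1)c_p^2=1+\kappa$. Every $u\in F_t$ has $\sum_U(1/u_p-1)c_p^2\le1$, so

$$\sum_U\frac{c_p^2}{u_p}-\sum_U\frac{c_p^2}{q_p}\le-\kappa .$$

Let $\pi_p=c_p^2/q_p$ on $U$ and $\pi_p=0$ elsewhere. Replacing $q$ by $q+s\pi$ changes $\sum q_p^2/u_p-2\sum q_p$ by at most $-2s\kappa+s^2n\|\pi\|^2$, uniformly in $u\in F_t$. For small $s>0$, the point $q+s\pi$ therefore lies in (4) and is lexicographically larger than $q$. This is a contradiction, so $q^t$ is feasible.

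For $q=q^T$ and any $u\in F_T$, Cauchy–Schwarz gives

$$\Big(\sum q_p\Big)^2\le\sum u_p\sum\frac{q_p^2}{u_p}\le2\sum u_p\sum q_p .$$

Raising the coordinates of a feasible design to at least $1/n$ preserves feasibility and costs at most $1$. Thus $\inf_{u\in F_T}\sum u_p\le V+1$. □

### A.3 Proof for Proposition 3.2

The barriers (5) lie in $[1,n]$, are nonincreasing in $t$, and satisfy

$$\sum_p(b_p^t-1)\,g_p^t(g_p^t)^\top\preceq(1-2\eta)^2I,\qquad b_p^t\gamma_p^t\le1/K\ \text{ whenever }b_p^t>1. \tag{6}$$

The first bound follows from (3) and $b_p^t-1\le(1-2\eta)^2(1/q_p^t-1)$.

**Step 1: a martingale.** Fix $y$, and treat $z$ as a fixed argument of the densities. All matrices and barriers are then deterministic. Write $\mathsf E$ for expectation over the Brownian paths.

Let $L_t(\tau)$ be the density of $\mathcal N(\mu_t(\tau),X_t(\tau))$ at $z_{\le t}$ if $X_t(\tau)\succ\eta I$, and $0$ otherwise. Put $L_0=1$. Each $L_t$ is bounded, and $L_t(0)=f_t(z_{\le t})$.

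Advance the clock of one pixel $p$, dropping the index $t$. Then $d\mu=y_pg_p\,dB_p$ and $dX=-g_pg_p^\top ds$. Since $y_p^2=1$, the heat equation cancels the second-order Itô term. As long as $X\succ\eta I$,

$$dL=L\,y_px_p\,dB_p,\qquad x_j:=g_j^\top X^{-1}(z-\mu). \tag{7}$$

Once $\lambda_{\min}(X)$ reaches $\eta$, the value of $L$ drops to zero and stays there, because $X$ decreases. So $L$ is a bounded supermartingale when clocks are advanced one at a time.

Let $\mathcal F^t$ be generated by the paths stopped at $\tau^t$. These σ-fields *decrease* in $t$. Advancing the clocks from $\tau^t$ to $\tau^{t-1}$, or from $0$ to $\tau^t$, and using the strong Markov property, we get

$$\mathsf E[L_{t-1}(\tau^{t-1})\mid\mathcal F^t]\le L_{t-1}(\tau^t),\qquad \mathsf EL_t(\tau^t)\le f_t. \tag{8}$$

**Step 2: domination.** Given the paths, the density of releasing $z_{\le t}$ without fallback is

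$$\Pi_t=\prod_{i\le t}\frac{L_i(\tau^i)}{L_{i-1}(\tau^i)},\qquad\Pi_0=1,$$

where a factor is zero if its numerator is. We claim that

$$\mathsf E[\Pi_{t-1}\mid\mathcal F^t]\le L_{t-1}(\tau^t),\qquad \mathsf E[\Pi_t\mid\mathcal F^t]\le L_t(\tau^t). \tag{9}$$

The first inequality is trivial for $t=1$. It implies the second, since the last factor of $\Pi_t$ is $\mathcal F^t$-measurable. The second implies the first for $t+1$, by the tower property and (8). This proves (9), and hence $\tilde f_t=\mathsf E\Pi_t\le f_t$.

**Step 3: exactness.** Suppose inductively that $z_{<t}$ has density $f_{t-1}$. The histories that execute line 2 in round $t$ have density $\int\tilde f_t\,dz_t$. Those that execute line 3 therefore have density $\int(f_t-\tilde f_t)\,dz_t$. After the draw, the two branches contribute $\tilde f_t$ and $f_t-\tilde f_t$, which sum to $f_t$.

**Step 4: the drift is small.** Fix $t$ and write $b=b^t$. For fixed $z_{<t}$, consider the *run* that advances the clocks from $0$ to $\tau^t$, in the order $p=1,\dots,n$. It halts if $\lambda_{\min}(X_{t-1})$ reaches $\eta$, and otherwise it is *complete*.

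Let $\mathbb P^z$ be the law of the paths tilted by the terminal value of the stopped martingale (7) with index $t-1$, divided by $f_{t-1}(z_{<t})$. Here the martingale is stopped without being set to zero. Let $\mathbb Q$ draw $z_{<t}$ from the reference and then the paths from $\mathbb P^z$.

Let $\Psi\ge0$ be a function of $z_{<t}$ and of the paths stopped at $\tau^t$. By (9), Algorithm 1 satisfies

$$\mathbb E[\Psi;\ \text{no fallback before round }t]\le\mathbb E_{\mathbb Q}[\Psi;\ \text{complete}]. \tag{10}$$

In the rest of this step, $g_j$, $X$, $\mu$ and $x_j$ carry the index $t-1$. By Girsanov's theorem, the active path obeys $dB_p=y_px_p\,ds+d\tilde B$ under $\mathbb P^z$, for a Brownian motion $\tilde B$. Since $d(X^{-1})=X^{-1}g_pg_p^\top X^{-1}ds$, the drift terms of $x_j$ cancel:

$$dx_j=-y_p\,g_j^\top X^{-1}g_p\,d\tilde B,\qquad d\langle x_j\rangle=d\big(g_j^\top X^{-1}g_j\big).$$

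The initial value is $x_j=\sum_{i<t}\langle G_ie_j,\xi_i\rangle$. Under the reference, this is a sum of conditionally centred Gaussian increments whose conditional variances add up to $\|g_j\|^2$.

Concatenate this sum with the run, and let $v_j$ be the accumulated variance. During the run, $v_j=g_j^\top X^{-1}g_j\le(\gamma_j^t)^2/\eta$. For each real $\lambda$, the process $\exp(\lambda x_j-\lambda^2v_j/2)$ is a nonnegative $\mathbb Q$-supermartingale started at $1$.

Apply Ville's inequality for every $j$ and every $\lambda=\pm2\Lambda k/\eta$ with $k=1,\dots,n$. Except with probability $2n^2e^{-\Lambda}$, throughout the run,

$$|x_j|<\frac\eta{2k}+\frac{\Lambda k(\gamma_j^t)^2}{\eta^2}\qquad\text{for all }j,k .$$

If $b_j>1$, take $k=\lceil b_j\rceil\le2b_j$ and use (6) with $K^2=4\Lambda/\eta^3$. This gives $|x_j|<\eta/b_j$. Let $\mathcal G$ be the event that this bound holds throughout the run for all $j$ with $b_j>1$. Then $\mathbb Q(\mathcal G^c)\le2n^2e^{-\Lambda}$.

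**Step 5: one pixel.** Stop the run also at the first violation of $\mathcal G$. Let $\tau_p'$ and $\beta_p'$ be the final clock and position of pixel $p$. On a complete run in $\mathcal G$, they equal $\tau_p^t$ and $\beta_p^t$.

Work under $\mathbb P^z$, conditionally on the run before the turn of $p$, and suppose $b_p>1$. While $p$ is active, $B_p$ has drift at most $\eta/b_p$ in absolute value. Hence $Y=B_p(b_p-B_p)\in[0,b_p^2/4]$ has drift at most $-(1-\eta)$. It follows that $B_p+\frac{\eta}{(1-\eta)b_p}Y$ is a supermartingale, so

$$\mathbb E^z\beta_p'\le\frac1{1-\eta}. \tag{11}$$

Put $\vartheta=4\eta K^2$, $\lambda=\vartheta(\gamma_p^t)^2$ and $c=\lambda/(1-2\eta)$. By (6), $\lambda Y\le\eta$. The drift of $e^{\lambda\tau_p}(1+cY)$ is therefore at most $e^{\lambda\tau_p}\big(\lambda+c\eta-c(1-\eta)\big)=0$. So the conditional mean of $e^{\lambda\tau_p'}$ is at most $1+c(b_p-1)$. Since $g_p^t(g_p^t)^\top$ has rank at most one,

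$$\log\mathbb E^z\big[e^{\vartheta\tau_p'g_p^t(g_p^t)^\top}\,\big|\,\text{past}\big]\preceq\frac{\vartheta(b_p-1)}{1-2\eta}\,g_p^t(g_p^t)^\top. \tag{12}$$

Both (11) and (12) are trivial if $b_p=1$ or the run has already stopped.

**Step 6: the fallback is rare.** Let $M=\sum_p\tau_p'g_p^t(g_p^t)^\top$, acting on the span of the $g_p^t$, which has dimension at most $n$. Apply Lieb's inequality conditionally for $p=n,\dots,1$, using (12) and the monotonicity of $\operatorname{tr}\exp$. By (6),

$$\mathbb E^z\operatorname{tr}e^{\vartheta M}\le ne^{\vartheta(1-2\eta)}.$$

Markov's inequality gives $\mathbb P^z(\lambda_{\max}(M)\ge1-\eta)\le ne^{-\vartheta\eta}\le ne^{-\Lambda}$.

Take $\Psi$ in (10) to be the indicator that $X_t(\tau^t)\succ\eta I$ fails. The first fallback then occurs in round $t$ with probability at most $3n^2e^{-\Lambda}$.

**Step 7: counting clicks.** Without fallback, the clicked sets are nested and $N=\sum_p\beta_p^T/b_p^T$. Apply (10) with $t=T$ to this sum, using (11) on $\mathcal G$ and the bound $n$ outside $\mathcal G$. Adding the cost of the fallback,

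$$\mathbb EN\le\frac1{1-\eta}\,\mathbb E\sum_p\frac1{b_p^T}+2n^3e^{-\Lambda}+3Tn^3e^{-\Lambda}.$$

The last two terms total at most $1$. Since $K\ge1$, we have $\sum_p1/b_p^T\le(1-2\eta)^{-2}\sum_pq_p^T+K\Gamma$. Finally, $(1-\eta)(1-2\eta)^2\ge1-5\eta$ and $2/(1-\eta)\le3$. □

### A.4 Proof for Lemma 4.1

Suppose $q$ is infeasible, and let $U=\{p:q_p<1\}$. After scaling, there is a vector $a$ such that $c_p=\langle a,g_p\rangle$ satisfies

$$\|a\|^2+\sum_Uc_p^2<\sum_Uc_p^2/q_p=1 .$$

Set $m_p=\theta c_p/q_p$ on $U$ and $m_p=0$ elsewhere. Then $|m_p|\le\ell^{-1/2}$.

Consider the operator's coins, its clicks with their answers, and the labels outside $U$. Let $P_0$ be their joint law when $y$ is uniform, and $P_1$ their law when the $y_p$ are independent with means $m_p$. The likelihood ratio is $\prod_{p\text{ clicked}}(1+m_py_p)$, and whether $p$ is clicked is independent of $y_p$. Since $\bar q_p\le q_p/A$ on $U$,

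$$\mathrm{KL}(P_0\|P_1)=\sum_U\frac{\bar q_p}2\log\frac1{1-m_p^2}\le\frac{\theta^2}{2A(1-1/\ell)}=\frac{\ell(\ell-4)}{\ell-1}<\ell-3 .$$

Now let $S=\langle a,z\rangle-\sum_{p\notin U}c_py_p$. Under the reference, $S=\langle a,\xi\rangle+\sum_Uc_py_p$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1$. Its mean is $0$ under the first prior and $\theta$ under the second.

Let $E=\{S\le\sqrt{2(\varepsilon+\log\ell)}\}$. Applying the certificate for each $y$ and averaging gives $P_0(E^c)\le1/\ell+\delta$ and $P_1(E)\le2\delta$. By data processing,

$$\mathrm{KL}(P_0\|P_1)\ge(1-1/\ell-\delta)(\ell-\log2)-\log2\ge\ell-1-\delta\ell-2\log2>\ell-3 .$$

This is a contradiction. □

### A.5 Proof for Theorem 4.2

**The family.** Take integers $T,m\ge2$, and let $n=Tm^2$, $d=1$ and $v=m^3$. There is one learner for each ordered partition of the pixels into classes $C_1,\dots,C_T$ of size $m^2$. Write $R_j=C_1\cup\dots\cup C_j$. We choose the rows so that, in round $t=T+1-j$,

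$$G_{\le t}^\top G_{\le t}=\frac{\mathbf 1_{R_j}\mathbf 1_{R_j}^\top}{j^2v}+\sum_{i>j}\frac{\mathbf 1_{C_i}\mathbf 1_{C_i}^\top}{(2i-1)v}. \tag{13}$$

The first row is $\mathbf 1^\top/(T\sqrt v)$. Each later row is supplied by the identity

$$\frac{aa^\top}\alpha+\frac{bb^\top}\beta-\frac{(a+b)(a+b)^\top}{\alpha+\beta}=\frac{\alpha\beta}{\alpha+\beta}\Big(\frac a\alpha-\frac b\beta\Big)\Big(\frac a\alpha-\frac b\beta\Big)^\top,$$

with $a=\mathbf 1_{R_j}$, $b=\mathbf 1_{C_{j+1}}$, $\alpha=j^2v$ and $\beta=(2j+1)v$. The first $t$ rows depend only on $R_j,\dots,R_T$.

**The hindsight cost.** Condition (3) is equivalent to $\|D^{1/2}G^\top GD^{1/2}\|_{\rm op}\le1$, where $D=\operatorname{diag}(1/q_p-1)$. For (13), it splits into one constraint per block. After the last round, these read $\sum_{p\in C_i}(1/q_p-1)\le(2i-1)v$. By convexity, an optimal design is constant on each class, so

$$\frac m2\le V=\sum_{i=1}^T\frac m{2i-1+1/m}\le m\Big(1+\frac12\log T\Big),\qquad\Gamma\le T\sqrt m .$$

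**The online cost.** Draw the partition and $y$ uniformly and independently. Condition on $R_j,\dots,R_T$, and apply Lemma 4.1 to the operator stopped after round $t=T+1-j$. The resulting design has $\sum_{R_j}(1/q_p-1)\le j^2v$. By Cauchy–Schwarz,

$$\sum_{p\in R_j}q_p\ge\frac{(jm^2)^2}{jm^2+j^2m^3}\ge m-1 .$$

Also $\sum_{R_j}\gamma_p^t=\sqrt m$. The expected number of pixels of $R_j$ clicked by round $t$ is therefore at least

$$m'=\frac{m-1-\theta\sqrt{\ell m}}A .$$

At that moment, $C_j$ is a uniformly random $1/j$ fraction of $R_j$, independent of the clicks so far. So at least $m'/j$ pixels of $C_j$ are clicked in expectation. The classes are disjoint, so for large $m$ we obtain $\mathbb EN\ge m'\log T$ on average, and hence for some partition and some $y$.

Choose δ so that $A$ is close to $1$, then take $T$ large, and then $m$ large. The ratio $m'\log T/V$ exceeds $2-\kappa$, and $(1+\sqrt\Lambda\,\Gamma)/V\to0$ as $m\to\infty$. □

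### A.6 Proof for Theorem 4.3

**A bound along each trajectory.** Let $f_y(z)=\phi(z-G(z)y)$ be the reference density, where $\phi$ is the standard Gaussian density. On the event that the clicked set is $S$, the output has a sub-probability density $h_S(y_S,z)$ that depends on $y$ only through $y_S$. By exactness, for almost every $z$,

$$f_y(z)=\sum_Sh_S(y_S,z)\qquad\text{for all }y .$$

Fix such a $z$ and the true $y$. Put $\xi=z-Gy$ and $x_p=\langle g_p,\xi\rangle$. For a set $J$ of pixels, obtain $y'$ from $y$ by resampling the labels in $J$ uniformly. Then $y'_S=y_S$ with probability $2^{-|S\cap J|}$. Since $h_S\ge0$, Jensen's inequality gives

$$\mathbb E_{y'}\frac{f_{y'}(z)}{f_y(z)}\ge\sum_S\frac{h_S(y_S,z)}{f_y(z)}\,2^{-|S\cap J|}\ge2^{-\mathbb E[\,|S\cap J|\,\mid z]}. \tag{14}$$

For an upper bound, take any vector $a$, and write $c_p=\langle a,g_p\rangle$ and $\Delta=G(y'-y)$. We have

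$$\log\frac{f_{y'}(z)}{f_y(z)}=\langle\xi,\Delta\rangle-\tfrac12\|\Delta\|^2\le\langle\xi+a,\Delta\rangle+\tfrac12\|a\|^2 .$$

Let $\chi(s)=-\log\frac{1+e^{-2s}}2=s-\log\cosh s$. On $[0,\infty)$, it is increasing and 1-Lipschitz, takes values in $[0,\log2]$, and is at least $s-s^2/2$. Averaging over the independent coordinates of $y'$ and comparing with (14),

$$(\log2)\,\mathbb E[\,|S\cap J|\mid z]\ge\sum_{p\in J}\chi\big(y_p(c_p+x_p)\big)-\tfrac12\|a\|^2 .$$

Choose $J=\{p:\ y_pc_p>0,\ y_p(c_p+x_p)>0\}$. Each $p$ with $y_pc_p>0$ then contributes at least $\chi(|c_p|)-\min\{1,|x_p|\}$, whether or not it lies in $J$. The sets $J$ for $a$ and $-a$ are disjoint, so adding their inequalities gives

$$(\log2)\,\mathbb E[N\mid z]\ge\sum_p\chi(|c_p|)-\|a\|^2-\sum_p\min\{1,|x_p|\}. \tag{15}$$

**Rounding the dual.** The program defining $V$ is convex and strictly feasible at $q=\mathbf 1$. By Lagrange duality,

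$$V=\sup_{W\succeq0}\ \sum_p\psi(s_p)-\operatorname{tr}W,\qquad s_p=(g_p^\top Wg_p)^{1/2}.$$

Here $\psi(s)=\inf_{0<q\le1}\{q+s^2(1/q-1)\}$, which equals $2s-s^2$ for $s\le1$ and $1$ otherwise.

Draw $a\sim\mathcal N(0,W/(2\pi))$. If $s_p\le1$, then

$$\mathbb E\chi(|c_p|)\ge\frac{s_p}\pi-\frac{s_p^2}{4\pi}\ge\frac{\psi(s_p)}{2\pi}.$$

The bound $\mathbb E\chi(|c_p|)\ge\psi(s_p)/(2\pi)$ extends to $s_p>1$ by monotonicity. Averaging (15) over $a$ and optimising over $W$ yields

$$(\log2)\,\mathbb E[N\mid z]\ge\frac V{2\pi}-\sum_p\min\{1,|x_p|\}.$$

**The error term.** Under the reference, $x_p$ is the final value of a martingale with predictable variance $\gamma_p^2$. Stop it before that variance exceeds $s^2$ and apply Chebyshev's inequality:

$$\mathbb P(|x_p|>s)\le\mathbb P(\gamma_p>s)+\mathbb E\min\{1,\gamma_p^2/s^2\}.$$

Integrating over $s\in(0,1)$ gives $\mathbb E\min\{1,|x_p|\}\le3\,\mathbb E\min\{1,\gamma_p\}$. The first claim follows from $2\pi\log2<5$ and $3/\log2<5$.

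**The second claim.** Let $\pi_p$ be the probability that $p$ is clicked under $y$, and let $y'$ be $y$ with label $p$ flipped. With shared coins, the two outputs agree unless $p$ is clicked. Hence $R=f_{y'}(z)/f_y(z)$ satisfies $\mathbb E|R-1|\le2\pi_p$.

Realise each $\xi_t$ as the increment of a Brownian motion over $[t-1,t]$. Then $R=\exp(-2y_px_p-2\gamma_p^2)$ has mean $1$ and is the final value of a continuous exponential martingale $(R_s)_{s\le T}$. It satisfies $d\langle R\rangle=4R^2\,dv$, where $v$ increases from $0$ to $\gamma_p^2$.

For $u\in(0,1]$, let $\varsigma$ be the first time at which $|R_s-1|=u/2$, or $T$ if there is none. Since $\mathbb E|R_\varsigma-1|\le2\pi_p$, we have $\mathbb P(\varsigma<T)\le4\pi_p/u$. Since $R_s\ge1/2$ up to time $\varsigma$,

$$\mathbb Ev_\varsigma\le\mathbb E(R_\varsigma-1)^2\le u\pi_p .$$

Therefore $\mathbb P(\gamma_p>u)\le5\pi_p/u$. Integrating over $u\in[1/n,1]$ gives $\mathbb E\min\{1,\gamma_p\}\le1/n+5\pi_p\log n$. Summing over $p$ yields $\mathbb E\Gamma\le1+5(\log n)\,\mathbb EN$. □
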